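# Total variation and fatigue reduction in closed loop: near-optimal feedbacks for a linear mechanical system under random loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** P. Destuynder and E. Liberge introduced exact controls with a small total variation, in order to spare the actuators in the regulation loop of an unstable vehicle. We determine how good such a loop can be. The system is linear, the load is Gaussian, the state is measured, and the competitors are all causal feedbacks having a steady state of finite variance.

Suppose that there are $n$ unstable eigenvalues, with controllable modes, and none on the imaginary axis. We prove that a superposition of exact controls, launched by a linear filter, comes within a factor $C\log(n+1)$ of the least possible variation per unit time. The underlying estimate is sharp up to a factor $\log\log n$. For a stabilizable system, a linear feedback loses at most the order of the square root of the number of states and actuators, and this order is attained.

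Fatigue behaves differently. For the rainflow damage with exponent $m>1$, a linear feedback loses at most a factor $Cm/\sqrt{m-1}$ on the $m$-th root of the damage, in every dimension. This order is also sharp. Finally, we compute the rainflow damage of any stationary Gaussian process from its spectrum, up to constants depending only on $m$. For $m\ne2$, no finite list of spectral moments can do so.

## 1. Introduction

The total variation of a control is the distance travelled by the actuator. In [9], P. Destuynder and E. Liberge add it to the cost of an exact control, with the aim of saving energy and limiting fatigue in the loop which keeps a foiling boat in flight. Their analysis, like the classical theory of minimum-fuel controls [16], concerns one manoeuvre with known data.

In a loop the perturbations keep arriving, and one has to minimize the mean variation per unit time, which we call the *travel*. This is an ergodic singular control problem. It is well understood in dimension one [1, 13] and has a general formulation as an infinite linear program [14]. In higher dimension, explicit solutions require special structure [7, 8]. We know of no earlier performance guarantee for an explicit class of feedbacks on a general unstable system.

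We compare with all causal feedbacks in a steady state of finite variance, under Gaussian loads, and we answer three questions.

1. *Can exact controls be turned into a nearly optimal loop?* Yes. With $n$ controllable unstable modes and no neutral mode, the loss is at most $C\log(n+1)$ (Theorem 3.4). Theorem 3.5 allows neutral modes and a particular penalty on the motion.
2. *How much travel does nonlinearity save?* For a stabilizable system with $n$ states and $p$ actuators, at most a factor of order $\sqrt{n+p}$, even if the covariance must be preserved up to a fixed factor (Theorem 3.6). This order is attained.
3. *How much fatigue does it save?* For a fatigue exponent $m>1$, at most a factor of order $m/\sqrt{m-1}$ on the $m$-th root of the damage, whatever the dimension (Theorem 4.2). This order is attained too.

For a quadratic cost, one projects any feedback onto the linear functions of the noise, as in statistical linearization [20]. The main difficulty here is that this projection is unbounded in $L^1$: a nonlinear feedback can save travel by acting at rare, well chosen instants. We overcome it with an adjoint state whose noise is switched off before it leaves an invariant convex set. We then apply an inequality of G. Pisier [18] to the norm defined by the exact controls.

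Fatigue is measured by rainflow counting. Its expectation under a Gaussian load is usually estimated by empirical formulas involving a few spectral moments [3, 10, 15]. I. Rychlik [21] proved the narrow-band upper bound, and W. Bednorz and R. Łochowski [2] used chaining for the related truncated variation. We obtain a two-sided formula for all spectra (Theorem 4.3). The damage turns out to be, up to equivalence, a power of an interpolation norm studied by G. Pisier and Q. Xu [19]. Once this is noticed, a version of Theorem 4.2 with an unspecified constant depending on $m$ can be derived from [19] and [17]. Our proof is direct and gives the sharp order.

Section 2 describes the model. Sections 3 and 4 treat the total variation and the fatigue. Section 5 tests the estimates on a system of masses and springs. The Appendix concerns the logarithmic factor.

## 2. The model to be controlled in closed loop

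We start from
$$\mathcal M\ddot X+\mathcal C\dot X+\mathcal KX=\mathcal F+\mathcal Bu,\qquad u(t)\in\mathbb R^p,$$
with no sign condition on the damping. The load $\mathcal F$ is a white noise, or the output of a stable linear filter driven by a white noise. Collecting $X$, $\dot X$ and the state of the filter in $x\in\mathbb R^n$, we obtain
$$dx=(Ax+Bu)\,dt+\Sigma\,dW,\tag{1}$$
where $W$ is a standard vector Brownian motion. Only the form (1) is used in the general results.

The total variation $\operatorname{Var}$ is computed with an arbitrary fixed norm $|\cdot|$ on $\mathbb R^p$, with dual norm $|\cdot|_*$. The letters $C$ and $c_0$ denote positive universal constants, and $G$ is a standard normal variable.

**Definition 2.1.** A *regime* is a solution $(x,u)$ of (1) on $\mathbb R$ with the following properties:

- it is progressively measurable for a filtration in which $W$ is a Brownian motion;
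- the joint law of $x$, $u$ and the increments of $W$ is invariant under time shifts;
- $x(0)$ and $u(0)$ are square integrable.

Its *travel* is $w(u)=\mathbb E\operatorname{Var}_{[0,1]}u$. The regime is *linear* if $x(t)$ and $u(t)$ have the form $\int_{-\infty}^th(t-s)\,dW_s$, with deterministic square integrable kernels. □

The feedback behind a regime may be nonlinear, discontinuous or randomized, and it may have memory. Expectations of variations are understood as suprema over finite sets of times. When $w(u)<\infty$, we use the right-continuous version of $u$.

We shall also use the extended state $\xi=(x,u)$, which satisfies
$$d\xi=\hat A\xi\,dt+\hat B\,du+\hat\Sigma\,dW,\qquad \hat A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\quad \hat B=\begin{pmatrix}0\\I\end{pmatrix},\quad\hat\Sigma=\begin{pmatrix}\Sigma\\0\end{pmatrix}.\tag{2}$$

**Remark 1.** Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the Wiener integrals $\int\varphi\,dW$. If $\xi$ is a regime, then $\Pi\xi$ is a linear regime. Indeed, $\Pi$ preserves equation (1). The kernel of $\Pi\xi(t)$ depends only on $t-s$ by stationarity, and it vanishes for $s>t$ by adaptedness. Moreover $\mathbb E[\Pi\xi\,\Pi\xi^\top]\preceq\mathbb E[\xi\xi^\top]$.

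One may assume that $\Sigma$ is injective, the unused components of $W$ being treated as a randomization. Then $dW$ is recovered from $x$ and $u$, so a linear regime comes from a linear feedback with memory. □

## 3. The control problem for the total variation

### 3.1. The exact controls used as building blocks

In Subsections 3.1, 3.3 and 3.4 we assume:

**(H)** $A$ has no eigenvalue on the imaginary axis, and the unstable part of (1) is nontrivial and controllable.

Every regime of the unstable part extends to the whole system, since the stable part is obtained by convolution with a decaying exponential. We therefore keep only the unstable part. Thus all eigenvalues of $A$ have positive real parts, and $n$ is their number. We set
$$w^*=\inf\{w(u):(x,u)\text{ is a regime}\}.$$

Let $\tilde B=A^{-1}B$. A control $v$ of bounded variation, vanishing outside a compact subset of $[0,\infty)$, is *exact for $a\in\mathbb R^n$* if it brings the solution of $\dot x=Ax+Bv$ from $a$ to $0$. This means that
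$$a=-\int e^{-sA}Bv(s)\,ds=-\int e^{-sA}\tilde B\,dv(s).\tag{3}$$
Let $\|a\|$ be the infimum of $\operatorname{Var}v$ over these controls, initial and final jumps included. By controllability and (3), this is a norm. Its dual norm is denoted by $\|\cdot\|_*$.

**Lemma 3.1.** *For every $\eta>0$ there are a time $T$ and a continuous, positively homogeneous map $a\mapsto v_a\in H^1_0(0,T;\mathbb R^p)$ such that $v_a$ is exact for $a$ and $\operatorname{Var}v_a\le(1+\eta)\|a\|$. For $\|a\|=1$ one can take the exact control of [9], which minimizes*
$$\int_0^T\big(\alpha|v|_2^2+\beta|\dot v|_2^2+2\gamma|\dot v|\big)\,dt,$$
*with $\alpha\ge0$ and $\beta>0$ fixed and $\gamma$ large enough.*

*Proof.* Fix a linear map associating with each $a$ an exact control in $H^1_0(0,1)$. Choose nearly optimal controls for the points of a fine finite net of the unit sphere, and mollify them to the right. Correct the remaining errors with the linear map. For some $T$, this gives exact controls for all unit vectors, bounded in $H^1_0(0,T)$ and of variation at most $1+\eta/2$.

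Comparison with these controls shows that the minimizer has variation at most $1+\eta/2+O(1/\gamma)$, uniformly on the sphere. It depends continuously on $a$ by strong convexity. We extend it by homogeneity. □

We denote by $x_a$ the trajectory controlled by $v_a$. It satisfies $x_a(0)=a$ and $x_a(T)=0$.

**Lemma 3.2.** *Let $y$ and $a$ be adapted, square integrable, jointly stationary with $dW$, and such that $dy=(Ay-a)\,dt+\Sigma\,dW$. Then*
$$u(t)=\int_{t-T}^tv_{a(s)}(t-s)\,ds,\qquad x(t)=y(t)+\int_{t-T}^tx_{a(s)}(t-s)\,ds\tag{4}$$
*is a regime, and $w(u)\le(1+\eta)\,\mathbb E\|a(0)\|$.*

*Proof.* The last integral in (4) has derivative $a+A(x-y)+Bu$, which gives (1). By stationarity,
$$\mathbb E|\dot u(t)|\le\mathbb E\int_0^T|\dot v_{a(0)}(s)|\,ds\le(1+\eta)\,\mathbb E\|a(0)\|.\qquad\square$$

The simplest choice is $a=Ly$, where $L$ is an $n\times n$ matrix and $A-L$ is Hurwitz. Then $y$ is the stationary Gaussian solution $Y_L$ of $dy=(A-L)y\,dt+\Sigma\,dW$. We define
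$$J=\inf_L\mathbb E\|LY_L(0)\|.\tag{5}$$
This is a finite-dimensional optimization problem, and Lemma 3.2 gives $w^*\le J$.

### 3.2. An adjoint state confined to a convex set

To bound the travel from below, we need an adjoint state whose output is almost surely bounded.

**Lemma 3.3.** *Let $F$ be Hurwitz, and let $Y$ have the stationary law of $dY=FY\,dt+Z\,dW$. Let $\nu$ be a seminorm with $\nu(e^{tF}y)\le\nu(y)$ for all $t\ge0$ and all $y$. Let $0<R'<R$. There are continuous adapted processes $y$ and $\zeta\in[0,1]$ such that*
$$dy=Fy\,dt+\zeta Z\,dW,\qquad y_0=0,$$
*and, for every $t\ge0$:*

*(i) $\nu(y_t)\le R$ almost surely;*

*(ii) $\zeta_t=1$ whenever $\nu(y_t)\le R'$;*

*(iii) $\mathbb E\psi(y_t)\le\mathbb E\psi(Y)$ for every convex $\psi\ge0$.*

*Proof.* Take $\zeta=\varphi(\nu(y))$, where $\varphi$ is Lipschitz with values in $[0,1]$, equal to $1$ on $[0,R']$ and to $0$ on $[R,\infty)$. The equation has Lipschitz coefficients, and (ii) holds. On a time interval where $\nu(y)>R$, the process follows the flow $e^{tF}$, so $\nu(y)$ cannot increase. This proves (i).

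For (iii) we use a standard comparison argument (see [11]). Let $W'$ be an independent Brownian motion and $Y'$ an independent copy of $Y$. By Lévy's theorem, $\zeta\,dW+\sqrt{1-\zeta^2}\,dW'$ is a Brownian differential. Hence
$$e^{tF}Y'+\int_0^te^{(t-s)F}Z\big(\zeta_s\,dW_s+\sqrt{1-\zeta_s^2}\,dW'_s\big)$$
has the law of $Y$. Its conditional expectation given $W$ is $y_t$, and Jensen's inequality gives (iii). □

### 3.3. The idea of G. Pisier applied to the control model

We use the following result [18, Chapter 2]. Let $f$ be a square integrable function of finitely many independent standard Gaussian variables, with values in an $n$-dimensional normed space. Let $g$ be its orthogonal projection onto the linear functions of these variables. Then
$$(\mathbb E\|g\|^2)^{1/2}\le C\log(n+1)\,(\mathbb E\|f\|^2)^{1/2}.\tag{6}$$

**Theorem 3.4.** *Under (H),*
$$w^*\le J\le C\log(n+1)\,w^*.$$
*In particular, for every $\eta>0$, a feedback of the form (4) with $a=Ly$ has travel at most $C\log(n+1)\,w^*+\eta$.*

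*Conversely, for arbitrarily large $n$, there are systems (1) satisfying (H), and norms on $\mathbb R^p$, for which $J\ge c_0\frac{\log n}{\log\log n}\,w^*>0$.*

*Proof.* The converse is proved in the Appendix. Consider a regime with finite travel $w$.

*Step 1: a family of lower bounds.* For a matrix $Z$ of the same size as $\Sigma$, set $\Theta_Z=\int_{-\infty}^0e^{sA^\top}Z\,dW_s$. We claim that
$$|\operatorname{tr}(Z^\top\Sigma)|\le8w\,\mathbb E\|\Theta_Z\|_*.\tag{7}$$

The seminorm $\nu(\theta)=\sup_{s\ge0}|\tilde B^\top e^{-sA^\top}\theta|_*$ does not increase along $e^{-tA^\top}$. Insert in (3) the control $v=b\,1_{[s,s')}$, with $|b|=1$, whose variation is $2$. Letting $s'\to\infty$ gives $\nu\le2\|\cdot\|_*$.

Apply Lemma 3.3 with $F=-A^\top$ and $R>R'>2\,\mathbb E\nu(\Theta_Z)$. By (ii), (iii) and Markov's inequality, $\mathbb E\zeta_t\ge1/2$. The process $z=x+\tilde Bu$ satisfies $dz=Az\,dt+\tilde B\,du+\Sigma\,dW$. Itô's formula therefore gives
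$$\mathbb E[y_t^\top z_t]=\mathbb E\int_0^ty^\top\tilde B\,du+\operatorname{tr}(Z^\top\Sigma)\int_0^t\mathbb E\zeta_s\,ds.$$
The stochastic integrals have mean zero, and the left-hand side is bounded in $t$, because $y$ and $z$ have bounded second moments. By (i), the first term on the right has modulus at most $Rwt$. Dividing by $t\to\infty$, we get $|\operatorname{tr}(Z^\top\Sigma)|\le2Rw$. We obtain (7) by letting $R$ decrease to $2\,\mathbb E\nu(\Theta_Z)$.

*Step 2: duality and projection.* The coordinates of the vectors $\Theta_Z$ span a finite-dimensional Gaussian space $H$. By (7), the linear form $\Theta_Z\mapsto\operatorname{tr}(Z^\top\Sigma)$ has norm at most $8w$ for the norm $(\mathbb E\|\cdot\|_*^2)^{1/2}$. The Hahn–Banach theorem gives a random vector $f$, measurable with respect to $H$, such that
$$(\mathbb E\|f\|^2)^{1/2}\le8w,\qquad\mathbb E[f^\top\Theta_Z]=\operatorname{tr}(Z^\top\Sigma)\quad\text{for all }Z.$$
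Let $g$ be the projection of $f$ onto $H$, coordinate by coordinate. It satisfies the same identities, and (6) gives
$$\mathbb E\|g\|\le C\log(n+1)\,w.$$
Write $g=\int_{-\infty}^0h(-s)\,dW_s$, where $h$ decays exponentially. The identities say that $\int_0^\infty e^{-sA}h(s)\,ds=\Sigma$. Hence $k(t)=\int_t^\infty e^{(t-s)A}h(s)\,ds$ decays exponentially and satisfies
$$k'=Ak-h,\qquad k(0)=\Sigma.$$

*Step 3: a static gain.* For $\varepsilon>0$, append the blocks $\varepsilon e^{-t}I$ to $k$ and $\varepsilon e^{-t}(A+I)$ to $h$, and drive them by an independent Brownian motion. Let $y_\varepsilon$ and $g_\varepsilon$ be the Wiener integrals of the enlarged kernels. Set
$$S=\mathbb E[y_\varepsilon y_\varepsilon^\top]\succ0,\qquad L=\mathbb E[g_\varepsilon y_\varepsilon^\top]S^{-1},$$
so that $Ly_\varepsilon=\mathbb E[g_\varepsilon\mid y_\varepsilon]$. Integrating $(kk^\top)'$ over $(0,\infty)$ for the enlarged kernel gives
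$$(A-L)S+S(A-L)^\top+\Sigma\Sigma^\top+\varepsilon^2I=0.$$
Thus $A-L$ is Hurwitz, and the covariance of $Y_L$ is at most $S$. By Jensen's inequality,
$$\mathbb E\|LY_L\|\le\mathbb E\|Ly_\varepsilon\|\le\mathbb E\|g_\varepsilon\|\le\mathbb E\|g\|+O(\varepsilon).$$
We let $\varepsilon\to0$ and take the infimum over the regimes. □

### 3.4. An algorithm for the loop

The feedback of Theorem 3.4 can be summarized as follows.

- *Step 1.* Off line, choose a matrix $L$ which nearly attains (5).
- *Step 2.* At time $t$, measure $x(t)$ and subtract the part already assigned to earlier controls: $y(t)=x(t)-\int_{t-T}^tx_{Ly(s)}(t-s)\,ds$.
- *Step 3.* Launch the exact control $v_{Ly(t)}$.
- *Step 4.* Apply the superposition (4) of the controls in progress.

Whatever the initial state, $y$ solves a stable linear equation. The nonlinearity lies entirely in the deterministic problem of [9].

### 3.5. Neutral modes and a penalty on the motion

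We return to the full system (2). Let $\vartheta>0$. For an extended state $a$, let $\|a\|_\vartheta$ be the infimum of $\int e^{\vartheta s}|dv(s)|$ over the compactly supported measures $dv$ on $[0,\infty)$ which bring $\xi$ from $a$ to $0$ in the absence of noise. This is the travel needed to stop the system, with late moves penalized.

**Theorem 3.5.** *Suppose that $(A,B)$ is controllable and that all eigenvalues of $A$ have real part greater than $-\vartheta$. Let $\Lambda^*$ be the infimum over all regimes of*
$$\Lambda=w(u)+\vartheta\,\mathbb E\|\xi(0)\|_\vartheta.$$
*For every $\eta>0$, a superposition of exact controls of (2), launched by a linear filter, has $\Lambda\le C\log(n+p+1)\,\Lambda^*+\eta$.*

*Proof.* The assumptions make $\|\cdot\|_\vartheta$ a norm. Its dual is
$$\nu(\theta)=\sup_{s\ge0}e^{-\vartheta s}|\hat B^\top e^{-s\hat A^\top}\theta|_*.$$
For $A'=\hat A+2\vartheta I$, the operator $e^{-tA'}$ therefore has norm at most $e^{-\vartheta t}$.

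Repeat Step 1 above with $F=-A'^\top$ and with $\xi$ in place of $z$. Itô's formula contains the additional drift $-2\vartheta y^\top\xi$, whose mean has modulus at most $2\vartheta R\,\mathbb E\|\xi\|_\vartheta$. This gives (7) with $\Lambda$ in place of $w$. Steps 2 and 3 then provide $L$ such that $A'-L$ is Hurwitz and the stationary solution of $dY=(A'-L)Y\,dt+\hat\Sigma\,dW$ satisfies
$$\mathbb E\|LY\|_\vartheta\le C\log(n+p+1)\,\Lambda^*+\eta/7.$$
Since $Y(0)=\mathbb E\big[\int_0^\infty e^{-tA'}LY(t)\,dt\mid Y(0)\big]$, we also have $\vartheta\,\mathbb E\|Y\|_\vartheta\le\mathbb E\|LY\|_\vartheta$.

Now $dY=(\hat AY-a)\,dt+\hat\Sigma\,dW$ with $a=(L-2\vartheta I)Y$, and $\mathbb E\|a\|_\vartheta\le3\,\mathbb E\|LY\|_\vartheta$. As in Lemma 3.1, select exact controls with $\int e^{\vartheta s}|dv_a|\le2\|a\|_\vartheta$. Their trajectories satisfy $\|\xi_a(t)\|_\vartheta\le\int_t^\infty e^{\vartheta(s-t)}|dv_a(s)|$, whence
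$$\int|dv_a|+\vartheta\int_0^\infty\|\xi_a(t)\|_\vartheta\,dt\le2\|a\|_\vartheta.$$
The superposition $\xi(t)=Y(t)+\int_{-\infty}^t\xi_{a(s)}(t-s)\,ds$ is a regime. It has
$$\Lambda\le\vartheta\,\mathbb E\|Y\|_\vartheta+2\,\mathbb E\|a\|_\vartheta\le7\,\mathbb E\|LY\|_\vartheta.\qquad\square$$

### 3.6. Comparison with the linear feedbacks

Consider a stabilizing law $\dot u=-L\xi$. Let $S_L$ be its stationary covariance, $L_j$ the $j$-th row of $L$, and $\rho_j^2=L_jS_LL_j^\top$. The travel of the $j$-th actuator is then $\sqrt{2/\pi}\,\rho_j$.

**Theorem 3.6.** *Let $(A,B)$ be stabilizable. Consider a regime with $S=\mathbb E[\xi\xi^\top]$ and finite travels $w_j=w(u_j)$. For all $0<\delta<1$ and $\eta>0$, there is a stabilizing law $\dot u=-L\xi$ such that*
$$S_L\preceq\frac S{1-\delta}+\eta I,\qquad\rho_j\le\frac{\sqrt{n+p}+\sqrt{2\log(1/\delta)}}{1-\delta}\,w_j+\eta\quad(1\le j\le p).$$

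*Proof.* Put $R'=\sqrt{n+p}+\sqrt{2\log(1/\delta)}$.

*Step 1: reduction to a quadratic criterion.* Let $\mathcal D$ be the set of pairs $(S',b)$ for which there are matrices $S_0\succ0$ and $V$ with
$$\hat AS_0+S_0\hat A^\top-\hat BV-V^\top\hat B^\top+\hat\Sigma\hat\Sigma^\top\prec0,\qquad S_0\preceq S',\qquad V_jS_0^{-1}V_j^\top\le b_j.$$
This is the usual convex parametrization of the gains [5]. The set $\mathcal D$ is convex and upward closed. For each of its points, $L=VS_0^{-1}$ is stabilizing, with $S_L\preceq S'$ and $\rho_j^2\le b_j$. Conversely, $(S_L,(\rho_j^2)_j)$ lies in $\overline{\mathcal D}$ for every stabilizing $L$.

It suffices to show that the pair $\big(S/(1-\delta),\,(R'^2w_j^2/(1-\delta)^2)_j\big)$ lies in $\overline{\mathcal D}$. By separation, this follows if, for all $Q\succ0$ and $\beta_j>0$,
$$\mathcal J:=\min_L\Big(\operatorname{tr}QS_L+\sum_j\beta_j\rho_j^2\Big)\le\frac{\operatorname{tr}QS}{1-\delta}+\frac{R'^2}{(1-\delta)^2}\sum_j\beta_jw_j^2.\tag{8}$$
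A separating form is a priori only semidefinite, but a small perturbation makes it definite.

*Step 2: proof of (8).* Let $P$ be the stabilizing solution of the Riccati equation, $L$ the optimal gain, and $F=\hat A-\hat BL$. Then
$$F^\top P+P\hat A=-Q,\qquad(\hat B^\top P)_j=\beta_jL_j,\qquad\mathcal J=\operatorname{tr}(\hat\Sigma^\top P\hat\Sigma).$$
Apply Lemma 3.3 with $Z=\hat\Sigma$, $R>R'$ and
$$\nu(y)=\max_{j:\rho_j>0}\ \sup_{s\ge0}|L_je^{sF}y|/\rho_j,$$
an empty maximum being zero. If $\rho_j=0$, then $L_jy_t=0$ by (iii). Thus $|L_jy_t|\le R\rho_j$ for every $j$.

Since $e^{sF}S_Le^{sF^\top}\preceq S_L$, we have $\nu(S_L^{1/2}z)\le|z|_2$. Gaussian concentration and (iii) give
$$\mathbb Ee^{\lambda\nu(y_t)}\le e^{\lambda\sqrt{n+p}+\lambda^2/2}\qquad(\lambda>0).$$
Hence $\mathbb E\zeta_t\ge1-\delta$. Set $\theta_t=t^{-1}\int_0^t\mathbb E\zeta_s\,ds$. The Itô isometry and $\zeta^2\le\zeta$ give
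$$t^{-1}\int_0^t\mathbb E[y^\top Qy]\,ds\le\theta_t\operatorname{tr}QS_L.$$
Itô's formula for $y^\top P\xi$ now yields
$$\begin{aligned}\theta_t\mathcal J&=\frac1t\,\mathbb E\int_0^t\Big(y^\top Q\xi\,ds-\sum_j\beta_jL_jy\,du_j\Big)+O(1/t)\\&\le\big(\theta_t\operatorname{tr}QS_L\,\operatorname{tr}QS\big)^{1/2}+R\sum_j\beta_j\rho_jw_j+O(1/t).\end{aligned}$$
Divide by $\theta_t\ge1-\delta$, and let $t\to\infty$ and $R\downarrow R'$. By the Cauchy–Schwarz inequality, $\mathcal J$ is at most $\sqrt{\mathcal J}$ times the square root of the right-hand side of (8). This proves (8). □

### 3.7. A brief discussion of the role of $\gamma$

Consider a regime in which one control component $u_j$ has a square integrable derivative. Set $w=\mathbb E|\dot u_j|>0$ and $\rho=\|\dot u_j\|_{L^2}$. For a suitable standard normal $G$ and any $x\ge0$,
$$\|\Pi\dot u_j\|_{L^2}=\mathbb E[G\dot u_j]\le xw+\rho\,\|(|G|-x)_+\|_{L^2}\le xw+\sqrt2\,\rho\,e^{-x^2/4}.$$
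The choice $x=2\sqrt{\log(\rho/w)}$ gives
$$w(\Pi u_j)\le2\big(1+\sqrt{\log(\rho/w)}\big)\,w(u_j).$$
To beat the linear regimes by a large factor $K$, the root mean square speed of the actuator must therefore exceed its mean speed by a factor $e^{c_0K^2}$. This is consistent with the diminishing benefit of large $\gamma$ reported in the deterministic tests of [9].

## 4. The control problem for the fatigue

### 4.1. A few notations

For a real function $f$ on a finite set of times and $c\ge0$, the truncated variation is
$$V^c(f)=\max_{t_0<\dots<t_l}\sum_i\big(|f(t_i)-f(t_{i-1})|-c\big)_+.$$
It satisfies $V^{c+c'}(f+g)\le V^c(f)+V^{c'}(g)$. We define the *damage* with exponent $m>1$ by
$$D_m(f)=m(m-1)\int_0^\infty c^{m-2}V^c(f)\,dc,\tag{9}$$
and we set $D_1=V^0$. We write $m'=m/(m-1)$.

**Remark 2.** Let $r_i$ be the ranges of the half-cycles found by rainflow counting, residue included. The classical relation between this counting and the play operator (see [6]) reads $V^c=\sum_i(r_i-c)_+$. Hence $D_m=\sum_ir_i^m$ is the Palmgren–Miner damage used in engineering. The proofs use only definition (9). □

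For a stationary process, the *damage rate* is
$$d_m(f)=\lim_{T\to\infty}\frac1T\sup_{I}\mathbb ED_m(f|_I),$$
where $I$ runs over the finite subsets of $[0,T]$. The limit exists by superadditivity, and $d_1$ is the travel. Using equally spaced times, we get
$$d_m(f)\ge\tau^{-1}\,\mathbb E|f(\tau)-f(0)|^m\qquad(\tau>0).\tag{10}$$

For an integrable process on a finite set, the function $c\mapsto\mathbb EV^c(f)$ is convex and decreases to $0$. Set
$$K_f(s)=\inf_{c\ge0}\big(\mathbb EV^c(f)+cs\big)=\int_0^sr_f(\tau)\,d\tau,$$
where $r_f\ge0$ is nonincreasing. Legendre duality gives
$$\mathbb EV^c(f)=\sup_{s\ge0}\big(K_f(s)-cs\big)=\int_0^\infty(r_f-c)_+\,d\tau.$$
Inserting this in (9), we obtain two facts. First, $\mathbb ED_m(f)=\|r_f\|_m^m$, where $\|\cdot\|_m$ is the norm of $L^m(0,\infty)$. Second, for $\varphi\ge0$,
$$K_f(s)\le\int_0^s\varphi\ \text{ for all }s\quad\Longrightarrow\quad\mathbb ED_m(f)\le\|\varphi\|_m^m.\tag{11}$$

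### 4.2. An estimate for Gaussian processes

The next proof combines chaining with greedy partitions, a device familiar from the theory of $p$-variation (compare [19, 2]).

**Lemma 4.1.** *Let $g$ be a centred Gaussian process on a finite set, and let $m>1$. Let $\varphi\ge0$ be nonincreasing and in $L^m(0,\infty)$, and put $\Phi(s)=\int_0^s\varphi$. Suppose that, for every $k\ge1$, any $k$ increments over non-overlapping intervals satisfy $\sum_{i=1}^k\|\Delta_ig\|_{L^2}\le\Phi(k)$. Then*
$$(\mathbb ED_m(g))^{1/m}\le C\sqrt m\,\|\varphi\|_m.$$

*Proof.* The function $\varepsilon(s)=\Phi(s)/s$ is nonincreasing and tends to $0$.

Fix $s>0$. Starting from the first time, mark successively the first time at which $g$ is at $L^2$ distance greater than $\varepsilon(s)$ from its last marked value. Let $g_s$ be the step process which keeps the last marked value. If it has $k\ge1$ jumps, then $k\varepsilon(s)<\Phi(k)$, so $k<s$. Consequently,
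$$\mathbb EV^0(g_s)\le\Phi(s),\qquad\|g(t)-g_s(t)\|_{L^2}\le\varepsilon(s).$$
Moreover $g_s=g$ almost surely for large $s$.

Put $a_j=\exp(4^j-1)$, $\varepsilon_j=\varepsilon(a_js)$ and $h_j=g_{a_{j+1}s}-g_{a_js}$. Then $g=g_s+\sum_{j\ge0}h_j$. The process $h_j$ starts at $0$ and has fewer than $2a_{j+1}s$ jumps. Its values are Gaussian, with standard deviation at most $2\varepsilon_j$.

A step function with successive values $0,b_1,\dots,b_l$ satisfies $V^c\le2\sum_i(|b_i|-c/2)_+$. Also $\mathbb E(|G|-x)_+\le e^{-x^2/2}$ for $x\ge0$. With $x_j=2^{j+3/2}$ and $c_j=4\varepsilon_jx_j$, we obtain
$$\mathbb EV^{c_j}(h_j)\le8a_{j+1}s\,\varepsilon_j\,e^{-4^{j+1}}\le8s\varepsilon_j.$$
By subadditivity,
$$K_g(s)\le\Phi(s)+\sum_{j\ge0}(8s\varepsilon_j+sc_j)\le21\sum_{j\ge0}2^j\,\frac{\Phi(a_js)}{a_j}.$$
The right-hand side is the primitive of $21\sum_j2^j\varphi(a_j\,\cdot)$. The $L^m$ norm of this function is at most
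$$21\,\|\varphi\|_m\sum_{j\ge0}2^je^{-(4^j-1)/m}\le C\sqrt m\,\|\varphi\|_m.$$
We conclude with (11). □

### 4.3. Near optimality of the linear feedbacks

**Theorem 4.2.** *Let $\Pi$ be the orthogonal projection onto a closed space of jointly Gaussian centred variables. For every square integrable process $f$ on a finite set and every $m>1$,*
$$(\mathbb ED_m(\Pi f))^{1/m}\le C\sqrt{mm'}\,(\mathbb ED_m(f))^{1/m}.\tag{12}$$
*Consequently, for every regime $\xi$ of (1), the linear regime $\Pi\xi$ of Remark 1 has no larger second moment matrix and satisfies*
$$d_m(b^\top\Pi\xi)^{1/m}\le C\sqrt{mm'}\,d_m(b^\top\xi)^{1/m}$$
*simultaneously for all vectors $b$ and all $m>1$.*

*Proof.* Assume that $\mathbb ED_m(f)<\infty$, and set $q(x)=\mathbb P(|G|>x)\le e^{-x^2/2}$.

Take $k$ non-overlapping intervals. Write $\Pi\Delta_if=\sigma_iG_i$, with $\sigma_i\ge0$ and $G_i$ standard normal, discarding the zero increments. Then $\sigma_i=\mathbb E[G_i\Delta_if]$. For all $x,c\ge0$,
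$$\sum_i1_{\{|G_i|>x\}}|\Delta_if|\le V^c(f)+c\sum_i1_{\{|G_i|>x\}}.$$
Take expectations, minimize in $c$, and integrate in $x$. This gives
$$\sum_i\sigma_i\le\int_0^\infty K_f(kq(x))\,dx=\int_0^k\varphi,\qquad\varphi(s)=\int_0^\infty q(x)\,r_f(sq(x))\,dx.$$
The function $\varphi$ is nonincreasing. By Minkowski's inequality,
$$\|\varphi\|_m\le\|r_f\|_m\int_0^\infty q(x)^{1/m'}\,dx\le\sqrt{\pi m'/2}\,\|r_f\|_m.$$
Lemma 4.1 gives (12). The statement on regimes follows by taking the supremum over finite sets and dividing by $T$. □

**Remark 3.** One linear regime thus serves for every actuator and for every stress depending linearly on the state.

Inequality (12) also applies to the finite-horizon problem of [9] with centred Gaussian data. If a square integrable control law is exact, its projection is exact and linear in the data. If $u(t)$ depends only on certain Gaussian observations, so does $\Pi u(t)$. □

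### 4.4. The damage computed from the spectrum

Let $g$ be a centred stationary Gaussian process with covariance $\int_{[0,\infty)}\cos(\lambda t)\,d\mu(\lambda)$. Let
$$\sigma(\omega)=\mu((\omega,\infty))^{1/2}$$
be the standard deviation of its part above the frequency $\omega$.

**Theorem 4.3.** *For every finite measure $\mu$ and every $m>1$,*
$$c_0\min(1,m-1)\sqrt m\,\|\sigma\|_m\le d_m(g)^{1/m}\le C\sqrt m\,\|\sigma\|_m.$$

*Proof.* For the upper bound, split $g$ at the frequency $\omega=k/T$. By Minkowski's inequality, $(\int_{[0,\omega]}\lambda^2d\mu)^{1/2}\le\int_0^\omega\sigma$. Hence $k$ non-overlapping increments in $[0,T]$ satisfy
$$\sum_i\|\Delta_ig\|_{L^2}\le T\int_0^{k/T}\sigma+2k\,\sigma(k/T)\le3T\int_0^{k/T}\sigma.$$
If $\sigma\in L^m$, Lemma 4.1 applies with $\varphi(s)=3\sigma(s/T)$, whose norm is $3T^{1/m}\|\sigma\|_m$.

For the lower bound, note that the mean of $2(1-\cos\lambda\tau)$ over $\tau\in[0,2/\omega]$ is at least $1$ when $\lambda>\omega$. Thus there is $\tau\in(0,2/\omega]$ with $\|g(\tau)-g(0)\|_{L^2}\ge\sigma(\omega)$.

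Let $V(c)$ be the limit of the expected truncated variation per unit time. If $\sigma(\omega)>2c/\sqrt m$, equally spaced times give
$$V(c)\ge\frac\omega2\,\mathbb E\big(\sigma(\omega)|G|-c\big)_+\ge\frac{\omega c}2\,q(\sqrt m).$$
Taking the supremum over these $\omega$, we get
$$V(c)\ge\frac c2\,q(\sqrt m)\operatorname{meas}\{\sigma>2c/\sqrt m\}.$$
By (9) and Fatou's lemma,
$$d_m(g)\ge\frac{m-1}2\,q(\sqrt m)\Big(\frac{\sqrt m}2\Big)^m\|\sigma\|_m^m.$$
Finally, $q(\sqrt m)^{1/m}\ge c_0$ and $(m-1)^{1/m}\ge\min(1,m-1)$. □

For $m=2$, the damage rate is therefore comparable to the single moment $\int\lambda\,d\mu$. This exponent is exceptional.

**Corollary 4.4.** *Let $m>1$, $m\ne2$, and let $b_1,\dots,b_k$ be real numbers. There are pairs of compactly supported spectral measures on $[1,\infty)$ with the same moments $\int\lambda^{b_i}d\mu$, $1\le i\le k$, and with an arbitrarily large ratio of damage rates.*

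*Proof.* Take $\mu=\sum_{j=1}^l2^{-2j/m}\delta_{2^j}$. Then $\|\sigma\|_m^m$ is of order $l$, and $\int\lambda^{2/m}d\mu=l$.

By Carathéodory's theorem, some measure $\mu'=\sum_ia_i\delta_{\omega_i}$ with at most $k+1$ of these atoms has the same moments of orders $b_1,\dots,b_k$ and $2/m$. For $\mu'$, the norm $\|\sigma\|_m$ lies between the maximum and the sum of the numbers $a_i^{1/2}\omega_i^{1/m}$. The squares of these numbers add up to $l$. Hence $\|\sigma\|_m^m$ is of order $l^{m/2}$, with constants depending only on $m$ and $k$. Apply Theorem 4.3 and let $l\to\infty$. □

**Remark 4.** The quantity $\|\sigma\|_m$ of an output is a convex function of the kernel of a linear regime. Let $m\ge2$, and minimize it over the linear regimes, subject to any upper bound on the second moment matrix. By Theorems 4.2 and 4.3, the resulting $d_m^{1/m}$ is within a factor $C\sqrt m$ of the infimum over all regimes obeying that bound. For $m=2$ this is a quadratic problem with the frequency weight $|\omega|$, which lies halfway between the weights of the terms in $\alpha$ and $\beta$ of [9]. □

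## 5. Tests on a simple model

The following tests are analytical. We attach $N$ masses by springs to a common support whose position is the control:
$$\ddot X_k-2\epsilon\dot X_k+|\lambda_k|^2(X_k-u)=|\lambda_k|\dot W_k,\qquad\lambda_k=\epsilon+i\omega_k,\quad\omega_k=2\pi3^k.$$
The damping is negative for $\epsilon=1$ and absent for $\epsilon=0$. Here $n=2N$ and $p=1$. The variables $z_k=X_k-u-\dot X_k/\bar\lambda_k$ satisfy
$$dz_k=\lambda_kz_k\,dt-du-e_k\,dW_k,\qquad|e_k|=1.\tag{13}$$
For $\epsilon=0$, the mean energy per mode is measured by $\mathcal E=N^{-1}\sum_k\mathbb E|z_k|^2$.

**Theorem 5.1.** *(a) For $\epsilon=1$, one has $J\le C\sqrt{\log(N+1)}$, whereas every linear regime has $w(u)\ge2\sqrt{N/\pi}$.*

*(b) For $\epsilon=0$, there is a regime with $\mathcal E\le C$ and $d_m(u)^{1/m}\le4$ for all $m\ge1$. For every $E_0>0$ there is $c_1>0$, depending only on $E_0$, such that every linear regime with $\mathcal E\le E_0$ satisfies*
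$$d_m(u)^{1/m}\ge c_1\sqrt{mN}\;3^{-N(1-1/m)}\qquad(m\ge1).$$

Taking $m=1$ in (b) shows that the order $\sqrt{n+p}$ in Theorem 3.6 is optimal. Taking $N=\lceil m'\rceil$ shows that the order $\sqrt{mm'}$ in Theorem 4.2 is optimal for every $m>1$.

*Proof.* For complex numbers $|c_k|\le1$, we use the classical Riesz product
$$\mathcal R(t)=\prod_k\big(1+\operatorname{Re}(c_ke^{i\omega_kt})\big)\ge0.$$
Since expansions in base $3$ with digits $0,\pm1$ are unique,
$$\int_0^1\mathcal R\,dt=1,\qquad\int_0^1e^{-i\omega_kt}\mathcal R\,dt=c_k/2.$$

*The nonlinear feedback for $\epsilon=1$.* Let a nonzero state $a$ have coordinates $z_k$ when $u=0$. Put $\rho=\max_k|z_k|$ and $c_k=z_k/\rho$. Define $\dot v=e^t(2\rho\mathcal R-b)$ on $[0,1]$, with $v(0)=0$ and the constant $b$ chosen so that $v(1)=0$. By (13), this control is exact. Its variation is at most $4e\rho$, so $\|a\|\le4e\max_k|z_k|$.

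For $L=2I$, the coordinates of $Y_L$ are Gaussian with second moment $1/2$. Their expected maximum modulus is at most $C\sqrt{\log(N+1)}$, which gives the bound on $J$.

*The nonlinear feedback for $\epsilon=0$.* On each interval $[l,l+1)$, take $\dot u=2(\mathcal R-1)$, with
$$c_k=z_k(l)/\max(1,|z_k(l)|).$$
Then $u$ vanishes at the integers and has variation at most $4$ on each interval. Moreover,
$$z_k(l+1)=z_k(l)-c_k+\gamma_{k,l},$$
where the $\gamma_{k,l}$ are independent standard complex Gaussian variables. In particular,
$$|z_k(l+1)|\le(|z_k(l)|-1)_++|\gamma_{k,l}|.$$
Since $\mathbb E|\gamma_{k,l}|=\sqrt\pi/2<1$, there is a universal $s>0$ with $\theta:=\mathbb Ee^{s(|\gamma_{k,l}|-1)}<1$. Thus
$$\mathbb Ee^{s|z_k(l+1)|}\le\theta\,\mathbb Ee^{s|z_k(l)|}+C.$$
This Feller chain therefore has an invariant law with $\mathbb E|z_k|^2\le C$. By (13), a similar bound holds between the integers. Shifting the clock by an independent uniform variable produces a regime. The oscillation of $u$ is at most $4$, so $V^c\le(1-c/4)_+V^0$, and (9) gives $d_m(u)\le4^m$.

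*The linear regimes.* Let $h_k$ and $\kappa_k$ be the kernels of $u$ and $z_k$ with respect to $W_k$, extended by zero to negative times. In the sense of distributions, (13) gives
$$\kappa_k'=\lambda_k\kappa_k-h_k'-e_k\delta_0.\tag{14}$$

Let $\epsilon=1$ and suppose that $w(u)<\infty$. By (10) with $\tau\to0$, each $h_k$ lies in $H^1(\mathbb R)$, and $w(u)^2\ge\frac2\pi\sum_k\|h_k'\|_2^2$. The Laplace transform of (14) at $\lambda_k$ gives $\int_0^\infty e^{-\lambda_kt}h_k'\,dt=-e_k$. Hence $\|h_k'\|_2^2\ge2$, which proves (a).

Let $\epsilon=0$. At least half of the modes have $\mathbb E|z_k|^2\le2E_0$. For these, $\int|\hat\kappa_k|^2d\omega\le4\pi E_0$. By (14),
$$|i\omega\hat h_k+e_k|=|\omega-\omega_k|\,|\hat\kappa_k|.$$
Put $b=\min(1,1/(8\pi E_0))$. On the band $|\omega-\omega_k|\le b$, the left-hand side has $L^2$ norm at most $\sqrt{b/2}$. The constant $e_k$ has norm $\sqrt{2b}$ there, so $\omega\hat h_k$ has norm at least $\sqrt{b/2}$.

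Take $\tau=1/\omega_N$. On all these bands, $|e^{i\omega\tau}-1|\ge2\omega\tau/\pi$. It follows that
$$\mathbb E|u(\tau)-u(0)|^2=\frac1{2\pi}\sum_k\int|e^{i\omega\tau}-1|^2|\hat h_k|^2\,d\omega\ge c_0\,bN\tau^2.$$
We conclude with (10) and $(\mathbb E|G|^m)^{1/m}\ge c_0\sqrt m$. □

## 6. Conclusions

The two aims pursued in [9] have different answers in closed loop. For the travel, nonlinearity can gain the square root of the dimension. Under (H), the exact controls of small variation recover all the available gain, up to a logarithm. For the rainflow damage with a fixed exponent $m>1$, the gain is bounded independently of the system, and for $m\ge2$ a convex spectral criterion gives a nearly optimal linear design.

We have not optimized the universal constants. We also leave open whether Theorem 3.5 holds with an arbitrary quadratic penalty on the motion.

## Appendix. A system for which the logarithm is needed

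We prove the last assertion of Theorem 3.4. The construction turns into a control system J. Bourgain's example [4] for the sharpness of (6), in the explicit form given in [12].

Fix a large integer $k$ and put $D=\lceil e^2\sqrt k\rceil$. Let $\mathbb R^n=\mathbb R^p$ be the space of functions on $\{-1,1\}^k$ spanned by the monomials $\chi_S=\prod_{j\in S}\chi_j$ with $1\le|S|\le D$, where $\chi_j$ is the $j$-th coordinate. We equip it with the supremum norm $|\cdot|$. Then $k\le n\le(k+1)^D$, so
$$\sqrt k\ge c_0\log n/\log\log n.$$

For a large parameter $\tau$, let $\lambda_j=\tau^{2j-1}$ and $\mu_j=\tau^{2j}$. Define
$$A\chi_j=\lambda_j\chi_j,\qquad A\chi_S=\mu_{\max S}\,\chi_S\quad(|S|\ge2),$$
and take $B=A$ and $\Sigma\,dW=\sum_j(2\lambda_j)^{-1/2}\chi_j\,dW_j$.

A spectral projection of $A$ onto its lowest eigenvalues is a conditional expectation, plus possibly the projection onto one $\chi_j$. It thus has norm at most $2$. The operator $e^{-sA}$ is a combination of these projections with nonnegative weights of sum at most $1$. By (3), and by testing with a single long step, we get
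$$|a|/2\le\|a\|\le2|a|.$$

Let $g_j$ be the stationary solution of $dg_j=-\lambda_jg_j\,dt+\sqrt{2\lambda_j}\,dW_j$. At each time, the $g_j$ are independent standard normal variables.

*Lower bound for $J$.* Let $A-L$ be Hurwitz. Apply Itô's formula to the product of $g_j$ with the $\chi_j$-coefficient of $Y_L$. By stationarity, the $\chi_j$-coefficient of $\mathbb E[g_jLY_L]$ equals $1$. Hence
$$\mathbb E[LY_L\mid g_1,\dots,g_k]=\sum_jg_jf_j,$$
where $f_j$ has $\chi_j$-coefficient $1$.

For any vector of signs $\varsigma$, replacing $f_j$ by $\varsigma_jf_j(\varsigma\,\cdot)$ leaves the expected norm of this sum unchanged. Averaging over $\varsigma$ replaces $f_j$ by $\chi_j$. By convexity,
$$\mathbb E|LY_L|\ge\mathbb E\Big|\sum_jg_j\chi_j\Big|=k\sqrt{2/\pi}.$$
Therefore $J\ge k/\sqrt{2\pi}$.

*Upper bound for $w^*$.* Put $g_S=\prod_{j\in S}g_j$ and $b_S=\sqrt k\operatorname{Im}\big((i/\sqrt k)^{|S|}\big)$. Then $|b_S|\le1$ and $b_{\{j\}}=1$. The random function
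$$a^0=\sum_{1\le|S|\le D}b_Sg_S\chi_S$$
is the truncation at degree $D$ of $\sqrt k\operatorname{Im}\prod_j(1+ig_j\chi_j/\sqrt k)$. Consequently,
$$\mathbb E|a^0|\le\sqrt k\,(1+1/k)^{k/2}+\sqrt k\sum_{d>D}\frac{k^{d/2}}{d!}\le3\sqrt k.$$

We now construct a pair $(y,a)$ as in Lemma 3.2, coefficient by coefficient. For $S=\{j\}$, take $y_S=g_j/(2\lambda_j)$ and $a_S=g_j$.

For $|S|\ge2$, let $\mu=\mu_{\max S}$ and $\ell=\sum_{j\in S}\lambda_j$, so that $\ell\le k\mu/\tau$. We have $dg_S=-\ell g_S\,dt+dM_S$, where the martingale $M_S$ has mean quadratic variation $2\ell$ per unit time. Let $y'_S$ be the stationary solution of
$$dy_S'=-\mu y_S'\,dt-\frac{b_S}{\mu+\ell}\,dM_S,$$
and take
$$y_S=\frac{b_Sg_S}{\mu+\ell}+y_S',\qquad a_S=b_Sg_S+2\mu y_S'.$$
Then $dy_S=(\mu y_S-a_S)\,dt$, as required. Moreover,
$$\mathbb E(2\mu y_S')^2\le4\ell/\mu\le4k/\tau.$$
For $\tau$ large enough, it follows that $\mathbb E|a|\le4\sqrt k$. Lemma 3.2 gives $w^*\le8\sqrt k$. Hence $J\ge c_0\sqrt k\,w^*$, and $w^*>0$ by the first part of Theorem 3.4. □
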